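# A Short Convergence Proof for Off-Policy Q-Learning in Discrete-Time LQR Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem for the off-policy Q-learning algorithm of Lopez, Alsalti and Müller. The setting is theirs: a controllable linear system, positive definite weights, noise-free data from a persistently exciting input, a stabilizing initial gain, and policy evaluation by a data-based matrix equation. We show that every iteration is well defined and stabilizing, and that the iterates converge monotonically and quadratically to the optimal solution. The proof sums one elementary inequality along trajectories, twice. The first sum gives stability and monotonicity. The second bounds the relative error by the square of the last step, which gives convergence and its rate together. The resulting rate constant is explicit and does not depend on the initial gain.

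## I. Introduction

Policy iteration is a standard method for the linear quadratic regulator (LQR) problem. It alternates between computing the cost of a feedback gain and replacing that gain by a greedy one. Kleinman [1] and Hewer [2] studied it for known models, and Bradtke, Ydstie and Barto [3] gave a model-free version based on Q-functions. In [4], Lopez, Alsalti and Müller used Willems' lemma [5] to run the whole iteration on one batch of data. Their main result [4, Theorems 2–5] states that the algorithm is well defined, preserves stability, and converges monotonically and quadratically to the LQR solution.

The proofs known to us treat convergence and its quadratic order as separate problems. In the classical approach [2], [6], followed in [4], the limit is first identified through a uniqueness theorem. The rate then comes from a formula for the gain error and a bound on the Lyapunov series of the iterates. More direct arguments give global convergence at a linear rate [7]–[9], and the one by Lee [7] is particularly brief. The quadratic order requires further estimates, as in [10] and, with explicit local constants, in [11].

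This paper makes two contributions, both under the assumptions of [4]. First, we prove the main result of [4] from one estimate on quadratic forms, Lemma 2 below. The proof needs no gain error formula, no identity for differences of Lyapunov solutions, no identification of a fixed point and no uniform stability margin. Second, we obtain the bound

$$
\Theta^*\preceq\Theta^{i+1}\preceq(1+\delta_i^2)\,\Theta^*,\qquad \delta_i=\frac{\|\Theta^i-\Theta^{i+1}\|}{\lambda},\qquad i\ge1 .
$$

Here $\Theta^i$ are the computed Q-function matrices, $\Theta^*$ is the optimal one, and $\lambda$ is the smallest eigenvalue of the cost weights. This bound is the source of the simplification. The steps of a decreasing bounded sequence tend to zero, which gives convergence. Each step is also at most the current error, which gives the quadratic rate. The results of [4] on initialization, noise and complexity are not revisited.

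Section II fixes notation and recalls persistence of excitation. Section III describes the algorithm and proves the basic estimate. Section IV contains the convergence proof, Section V compares it with earlier arguments, and Section VI concludes.

## II. Notation and Preliminaries

### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. For a symmetric matrix $M$, we write

$$M[z]:=z^\top Mz .$$

The relation $M\preceq M'$ means that $M[z]\le M'[z]$ for all $z$. We use two elementary facts: $0\preceq M\preceq M'$ implies $\|M\|\le\|M'\|$, and a nonincreasing sequence of positive semidefinite matrices converges.

Vectors $z\in\mathbb R^{n+m}$ are split into a state part $x\in\mathbb R^n$ and an input part $u\in\mathbb R^m$. Matrices are split accordingly into blocks $\Theta_{xx},\Theta_{xu},\Theta_{ux},\Theta_{uu}$. The *greedy gain* of $\Theta\succ0$ is $\Theta_{uu}^{-1}\Theta_{ux}$.

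### B. Persistence of excitation

Throughout, we consider a controllable system

$$x_{k+1}=Ax_k+Bu_k,\tag{1}$$

and write $z_k=[x_k^\top\ \ u_k^\top]^\top$. A gain $K$ is *stabilizing* if all eigenvalues of $A-BK$ lie in the open unit disk. An input $\{u_k\}_{k=0}^{N-1}$ is *persistently exciting (PE) of order $n+1$* if the vectors $[u_k^\top\ \cdots\ u_{k+n}^\top]^\top$, $0\le k\le N-n-1$, span $\mathbb R^{m(n+1)}$.

Only the following case of Willems' lemma is needed. For completeness we include its proof, a known Cayley–Hamilton argument (compare [12]).

**Lemma 1 ([5]).** *If the input of (1) is PE of order $n+1$, then $z_0,\dots,z_{N-1}$ span $\mathbb R^{n+m}$.*

*Proof.* Suppose that $\xi^\top x_k+\nu^\top u_k=0$ for $0\le k\le N-1$. Let $\sum_{j=0}^np_js^j$, with $p_n=1$, be the characteristic polynomial of $A$. Multiply the relation at time $k+j$ by $p_j$, sum over $j$, and expand $x_{k+j}$ by (1). The term in $x_k$ vanishes by the Cayley–Hamilton theorem, which leaves

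$$\sum_{l=0}^n\Big(p_l\nu^\top+\sum_{j=l+1}^np_j\,\xi^\top A^{j-1-l}B\Big)u_{k+l}=0,\qquad 0\le k\le N-n-1 .$$

Since the input is PE, every bracket is zero. Taking $l=n,n-1,\dots,0$ in turn gives $\nu=0$, $\xi^\top B=0,\ \dots,\ \xi^\top A^{n-1}B=0$. Controllability yields $\xi=0$. ∎

## III. Off-Policy Q-Learning Algorithm

### A. Problem and algorithm

Let $Q,R\succ0$, $\bar Q=\operatorname{diag}(Q,R)$ and $\lambda=\lambda_{\min}(\bar Q)$. A *trajectory* is any infinite sequence $\{z_t\}_{t\ge0}$ that satisfies (1), and its cost is

$$J=\sum_{t=0}^\infty\bar Q[z_t].$$

Since $\bar Q[z]\ge\lambda\|z\|^2$, every trajectory of finite cost tends to zero. The *$K$-trajectory* from $z_0$ is the one with $u_t=-Kx_t$ for all $t\ge1$.

As in [4], the optimal solution is described by standard LQR theory [13]. The Riccati equation

$$P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA\tag{2}$$

has a unique solution $P\succ0$. The gain $K^*=(R+B^\top PB)^{-1}B^\top PA$ is stabilizing, and it is optimal from every $x_0$, with cost $P[x_0]$. Put $S=[A\ \ B]$ and $\Theta^*=\bar Q+S^\top PS$. Then $K^*$ is the greedy gain of $\Theta^*$, and

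$$\Theta^*[z_0]=\min\{J:\text{ trajectories starting at }z_0\}.\tag{3}$$

Remark 3 shows that these facts also follow from our proof.

For a gain $K^i$, define

$$E_i=\begin{bmatrix}I\\-K^i\end{bmatrix},\qquad \Phi_i=E_iS,$$

and define $E_*,\Phi_*$ from $K^*$ in the same way. The $K^i$-trajectory from $z_0$ is $z_t=\Phi_i^tz_0$. The method of [4] is the following.

---

**Algorithm 1: Off-Policy Q-Learning [4]**

1. Apply a PE input $\{u_k\}_{k=0}^{N-1}$ of order $n+1$, and record $x_0,\dots,x_N$.
2. With $\eta=n+m$, choose $k_1,\dots,k_\eta$ such that $Z=[z_{k_1}\ \cdots\ z_{k_\eta}]$ is nonsingular.
3. Choose a stabilizing gain $K^0$.
4. For $i=0,1,\dots$, form $Y_i=E_i[x_{k_1+1}\ \cdots\ x_{k_\eta+1}]$, solve
$$Z^\top\Theta^{i+1}Z=Z^\top\bar QZ+Y_i^\top\Theta^{i+1}Y_i,\tag{4}$$
and set $K^{i+1}=(\Theta^{i+1}_{uu})^{-1}\Theta^{i+1}_{ux}$.

---

Step 2 is possible by Lemma 1. In [4], the loop stops once $\|K^{i+1}-K^i\|\le\varepsilon$ for a given $\varepsilon>0$. We study the infinite sequence, whose convergence implies that this test is eventually met.

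**Remark 1.** The listing in [4] displays only the $\eta$ diagonal entries of (4). These cannot determine the $\eta(\eta+1)/2$ free entries of a symmetric matrix. The equation actually solved in [4], both in its Theorem 2 and in its simulations, is the matrix equation (4). The result of [4] has to be read in this form, and this is the form we prove.

### B. Basic result

The next lemma says that the greedy input for one quadratic form is optimal, up to a second-order error, for any smaller form.

**Lemma 2.** *Let $\Theta\succeq\bar Q$ have greedy gain $K$. Let $\Theta'\preceq\Theta$, and put $\delta=\|\Theta-\Theta'\|/\lambda$. For all $x$ and $u$, the vectors $z=[x^\top\ \ u^\top]^\top$ and $\zeta=[x^\top\ \ -(Kx)^\top]^\top$ satisfy*

$$\Theta'[\zeta]\le\Theta'[z]+\delta^2\,\bar Q[z].$$

*Proof.* Put $d=z-\zeta$ and $\Delta=\Theta-\Theta'\succeq0$. The state part of $d$ and the input part of $\Theta\zeta$ are zero, so $d^\top\Theta\zeta=0$. Hence

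$$\Theta[z]-\Theta[\zeta]=\Theta[d]\ge\lambda\|d\|^2 .$$

Also,

$$\Delta[z]-\Delta[\zeta]=2d^\top\Delta z-\Delta[d]\le2\lambda\delta\|d\|\|z\| .$$

Subtracting the first relation from the second gives

$$\Theta'[\zeta]-\Theta'[z]\le\lambda\big(2\delta\|d\|\|z\|-\|d\|^2\big)\le\lambda\delta^2\|z\|^2\le\delta^2\bar Q[z].\qquad∎$$

## IV. Algorithm Analysis

In this section, $(A,B)$ is controllable, $Q,R\succ0$, and Algorithm 1 is run on noise-free data from a stabilizing $K^0$. We show that 1) each iteration has a unique result, 2) every gain is stabilizing, and 3) the iterates converge monotonically and quadratically to the optimum.

We begin with the evaluation step.

**Theorem 1.** *If $K^i$ is stabilizing, then (4) has exactly one solution $\Theta^{i+1}$. It is symmetric, $\Theta^{i+1}\succeq\bar Q$, and $\Theta^{i+1}[z_0]$ is the cost of the $K^i$-trajectory from $z_0$. Along every trajectory,*

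$$\Theta^{i+1}[z_t]=\bar Q[z_t]+\Theta^{i+1}[E_ix_{t+1}].\tag{5}$$

*Proof.* Since $Y_i=\Phi_iZ$ and $Z$ is nonsingular, (4) is equivalent to

$$\Theta^{i+1}=\bar Q+\Phi_i^\top\Theta^{i+1}\Phi_i .\tag{6}$$

The powers $\Phi_i^{t+1}=E_i(A-BK^i)^tS$ decay geometrically. Therefore $\sum_{t\ge0}(\Phi_i^t)^\top\bar Q\Phi_i^t$ converges, solves (6), and is the matrix of the stated cost. The difference $X$ of two solutions satisfies $X=(\Phi_i^t)^\top X\Phi_i^t\to0$, so it is zero. Finally, (5) is (6) evaluated at $z_t$. ∎

For $K^i=K^*$, this shows that $\Theta^*$ is the unique solution of $\Theta^*=\bar Q+\Phi_*^\top\Theta^*\Phi_*$, which is its definition in [4].

The first use of Lemma 2 has $\delta=0$ and follows the trajectory of the new gain.

**Theorem 2.** *Every $K^i$ is stabilizing, and $\Theta^{i+1}\preceq\Theta^i$ for all $i\ge1$.*

*Proof.* We argue by induction. Let $i\ge1$ and let $K^{i-1}$ be stabilizing, so that $\Theta^i\succeq\bar Q$ and $K^i$ are defined. Consider any $K^i$-trajectory. Lemma 2 with $\Theta=\Theta'=\Theta^i$ gives $\Theta^i[z_{t+1}]\le\Theta^i[E_{i-1}x_{t+1}]$. By (5) at iteration $i-1$,

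$$\bar Q[z_t]\le\Theta^i[z_t]-\Theta^i[z_{t+1}].$$

Summing over $t$ gives $J\le\Theta^i[z_0]$, and hence $z_t\to0$. The choice $z_0=E_ix_0$ shows that $(A-BK^i)^tx_0\to0$ for every $x_0$, so $K^i$ is stabilizing. Theorem 1 now gives $\Theta^{i+1}[z_0]=J\le\Theta^i[z_0]$ for every $z_0$. ∎

The second use of Lemma 2 compares two consecutive iterates and follows an arbitrary trajectory.

**Theorem 3.** *For $i\ge1$, let $\delta_i=\|\Theta^i-\Theta^{i+1}\|/\lambda$. Then*

$$\Theta^*\preceq\Theta^{i+1}\preceq(1+\delta_i^2)\,\Theta^* .\tag{7}$$

*Proof.* Consider any trajectory of finite cost $J$. Apply Lemma 2 with $\Theta=\Theta^i$, $\Theta'=\Theta^{i+1}$ and $z=z_{t+1}$ to the last term of (5). This gives

$$\Theta^{i+1}[z_t]-\Theta^{i+1}[z_{t+1}]\le\bar Q[z_t]+\delta_i^2\,\bar Q[z_{t+1}].$$

Summing over $t$ and using $z_t\to0$, we obtain

$$\Theta^{i+1}[z_0]\le(1+\delta_i^2)\,J .\tag{8}$$

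By (3), minimizing over the trajectories from $z_0$ gives the upper bound in (7). The lower bound holds because $\Theta^{i+1}[z_0]$ is the cost of one of these trajectories. ∎

Convergence and its rate can now be read off together.

**Theorem 4.** *The iterates satisfy $\Theta^*\preceq\Theta^{i+1}\preceq\Theta^i$ for $i\ge1$, $\Theta^i\to\Theta^*$ and $K^i\to K^*$. Moreover, for all $i\ge1$,*

$$\|\Theta^{i+1}-\Theta^*\|\le\gamma\,\|\Theta^i-\Theta^{i+1}\|^2\le\gamma\,\|\Theta^i-\Theta^*\|^2,\qquad\gamma=\frac{\|\Theta^*\|}{\lambda^2}.\tag{9}$$

*Proof.* The ordering is given by Theorems 2 and 3. The two inequalities in (9) follow, respectively, from

$$0\preceq\Theta^{i+1}-\Theta^*\preceq\delta_i^2\Theta^*\qquad\text{and}\qquad0\preceq\Theta^i-\Theta^{i+1}\preceq\Theta^i-\Theta^* .$$

The sequence $\Theta^i$ is nonincreasing and positive definite, so its steps tend to zero. By (9), $\Theta^i\to\Theta^*$. The greedy gain is continuous at $\Theta^*\succ0$, so $K^i\to K^*$. ∎

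This completes the proof of [4, Theorems 2–5]. The two remarks below are not needed for it.

**Remark 2.** The number $\delta_i$ is available without a model, so it can serve as a stopping certificate. By Theorems 1–3 and Lemma 2, the cost of the feedback $K^{i+1}$ from any $x_0$ is

$$\Theta^{i+2}[E_{i+1}x_0]\le\Theta^{i+1}[E_{i+1}x_0]\le\Theta^{i+1}[E_*x_0]\le(1+\delta_i^2)\,P[x_0].$$

**Remark 3.** No difficulty has been moved into the LQR facts recalled in Section III-A. Theorems 1 and 2 and inequality (8) do not use those facts, and they imply them as follows. For $P\succ0$, the gain $K^*$ is the greedy gain of $\Theta^*=\bar Q+S^\top PS$, and (2) says exactly that $P=E_*^\top\Theta^*E_*$.

*Existence.* By Theorem 2, $\Theta^i$ converges to some $\Theta^\infty\succeq\bar Q$. Then $K^i$ converges to the greedy gain of $\Theta^\infty$, and $E_i$ to the corresponding matrix $E_\infty$. The limit of (6) is $\Theta^\infty=\bar Q+S^\top PS$ with $P=E_\infty^\top\Theta^\infty E_\infty\succ0$. Thus $P$ solves (2).

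*Optimality and uniqueness.* Let $P\succ0$ be any solution of (2). Then $\Theta^*=\bar Q+\Phi_*^\top\Theta^*\Phi_*$, and summing along $K^*$-trajectories as in Theorem 2 shows that $K^*$ is stabilizing. Started at $K^0=K^*$, the algorithm returns $\Theta^i=\Theta^*$ for all $i\ge1$, so $\delta_i=0$. Inequality (8) and Theorem 1 then give (3). Minimizing (3) over $u_0$ by Lemma 2 shows that $K^*$ is optimal with cost $P[x_0]$. This also determines $P$ uniquely.

## V. Comparison with Existing Proofs

Theorems 1 and 2 are the usual evaluation and improvement steps of policy iteration [1]–[3], [13], and we claim no novelty for them. The difference lies in what comes after monotonicity.

### A. Earlier routes to the quadratic rate

The proof in [4], modelled on [2], expands $\Theta^{i+1}-\Theta^*$ as a series in the powers of $\Phi_i$. It identifies the limit through uniqueness for the Hamilton–Jacobi–Bellman equation. It then expresses the gain error in terms of $\Theta^i-\Theta^*$ and bounds $\sum_j\|\Phi_i^j\|^2$ uniformly in $i$. The resulting constant depends on the whole sequence of gains.

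The shortest complete alternative that we can assemble from the literature needs four further ingredients once monotonicity is known:

1. the comparison $0\preceq\Theta^{i+1}-\Theta^*\preceq\Phi_*^\top(\Theta^i-\Theta^*)\Phi_*$ of [7], for global convergence;
2. a perturbation formula for the greedy gain, as in [11, Lemma 1];
3. a series for the cost gap that is quadratic in the gain error, as in [11, Lemmas 2 and 4];
4. a uniform bound on that series, as in [11, Lemma 3].

Here all four are replaced by Lemma 2 and the single sum in Theorem 3. Two choices make this possible. The error is bounded by the last *step* rather than by the previous *error*, so convergence needs no argument of its own. The defect is also measured as a multiple of the stage cost, so its sum is bounded by a multiple of $J$ and no series in $\Phi_i$ has to be estimated.

### B. Related ideas

The individual tools have precedents. Summing a relaxed Bellman inequality to obtain a multiplicative performance bound is the principle of relaxed dynamic programming, due to Lincoln and Rantzer [14]. The residual after a Newton step is well known to be quadratic in that step; see [15] for Riccati equations. Lemma 2 is an instance of the second-order insensitivity of a strongly convex minimization, an effect that also underlies the certainty-equivalence bounds of [16]. To our knowledge, the bound (7), and its use to obtain convergence and the quadratic rate in one step, have not appeared before.

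## VI. Conclusion

The convergence theorem for the off-policy Q-learning algorithm of [4] was proved from one inequality for quadratic forms and two telescoping sums. The assumptions are those of [4]: controllability, positive definite weights, noise-free persistently exciting data and a stabilizing initial gain. The argument also gives a rate constant that does not depend on the initial gain, and a suboptimality bound that can be evaluated while the algorithm runs.
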